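\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\operatorname{E}}
\newcommand{\R}{\mathbb R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Distributed Empirical Likelihood Inference With an Unknown Number of Arbitrary Byzantine Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed empirical likelihood keeps its chi-squared limit when the Byzantine machines are wrong by enough to be identified. We study inference on a mean of fixed dimension when nothing is assumed about the size of the errors. Each of $K$ machines holds $n$ observations, and at most $B$ machines, chosen before the data are drawn, send arbitrary messages. The distribution is unknown apart from a bound on a moment of order $\beta\ge2$. From the local empirical likelihood products we construct, in one round, a confidence region with finite-sample coverage for all $K$, $n$ and $B$. We then show that it is asymptotically the smallest valid region, in shape and in constant, among all protocols and at every distribution with nonsingular covariance that meets the moment bound with a constant margin. This holds when $B/\sqrt K\to\infty$, the ratio $B/K$ is bounded away from one and at least of order $n^{1-\beta/2}$, and $o(B)$ machines actually fail. If only an honest majority is guaranteed, no machine fails, $\beta>2$ and $K$ is polynomial in $n$, the smallest region is an ellipsoid of Mahalanobis radius $\log 2/\sqrt{2n\log K}$. For fixed $n$ and $B/K$ it is a zonoid trimmed region.
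\end{abstract}

\section{Introduction}\label{sec:intro}

Empirical likelihood (EL) gives confidence regions without a parametric model and lets the data decide their shape \citep{owen1988,owen2001}. When a data set is spread over many machines, such regions must be computed from short messages. For the mean of $N=Kn$ observations stored on $K$ machines, \citet{wds2024} did this by approximating the Lagrange multiplier in a few rounds, with surrogate objectives related to those of \citet{jordan2019}. Their distributed empirical likelihood (DEL) statistic is asymptotically chi-squared.

In a large system some machines may suffer Byzantine failures and send arbitrary messages \citep{lamport1982}. \citet{wds2024} assume that a majority of the machines are honest, select the machines that agree with a majority, and apply DEL to them. The number of failures need not be known. However, the guarantee requires the Byzantine means to differ from the true mean by much more than $\sqrt{\log K/n}$, and the analyst cannot check this condition.

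Without such a separation, robust aggregation of light-tailed data with $B$ Byzantine machines has an error term of order $B/(K\sqrt n)$, which cannot be removed \citep{yin2018,qiao2018}. Inference at the rate $N^{-1/2}$ has been obtained for $B=o(\sqrt K)$ \citep{tu2021}. The usual situation is different. One must allow for many failures, perhaps any minority, although few are expected to occur. How small can a nonparametric confidence region be in that situation?

The closest earlier work answers this question up to constants in known parametric families. For $K$ observations from a contaminated normal distribution with known variance, \citet{luo2024} showed that an interval which allows for a constant fraction of outliers has optimal length of order $\{\log(K/(b+1))\}^{-1/2}$ when $b$ outliers are present. They also treated other known location families. \citet{cho2025} obtained the optimal order for binomial observations, which corresponds to our problem with Bernoulli data. \citet{dgkl2026} treated high-dimensional normal means, and \citet{wcg2026} treated contamination by mean shifts. The intervals for arbitrary contamination compare extreme observations with the known tail of the model. In the setting of EL there is no known tail, and the normal approximation to a local mean need not hold that far out. On the nonparametric side, \citet{horowitz1995} found the identified set in the case $n=1$.

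This paper determines the smallest region for an unknown distribution, including its shape and leading constant. There are three main results.
\begin{enumerate}
\item We give a one-round algorithm whose region has finite-sample coverage for all $K$, $n$ and $B$. It needs a bound on a moment of order $\beta\ge2$, and the Byzantine set must not depend on the data (Theorem~\ref{thm:valid}).
\item Suppose that $B/\sqrt K\to\infty$, that $B/K$ is bounded away from one, that $n^{1-\beta/2}=O(B/K)$, and that $o(B)$ machines fail. At every distribution with nonsingular covariance, the region is then asymptotically contained in $\mu_0+(1+o(1))\cJ$, where $\mu_0$ is the true mean and $\cJ$ is an explicit convex set (Theorem~\ref{thm:upper}).
\item In the same regime, if the moment bound holds with a constant margin, no valid procedure can reliably exclude any point of $\mu_0+(1-o(1))\cJ$, even with unlimited communication (Theorem~\ref{thm:lower}).
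\end{enumerate}
When $B/K$ is constant, these results need only a finite variance and no relation between $K$ and $n$. To our knowledge the leading constant is new even for normal data.

The method uses the local dual functions of \citet{wds2024}, but it adds the local likelihood products instead of their logarithms. Several ingredients are borrowed. The martingale reading of these products is due to \citet{mykland1995} and \citet{wsr2024}, and comparison with a uniform random threshold is as in \citet{ramdas2023}. The use of extreme order statistics and the mixture argument behind the lower bound follow \citet{luo2024}. \citet{carpentier2021} used empirical Laplace transforms in a similar way against one-sided normal contamination. What is new is a bounded, monotone form of the product that needs no knowledge of the tail, together with a duality which shows that these products yield every exclusion that a valid procedure can make.

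Section~\ref{sec:method} presents the algorithm and its coverage. Section~\ref{sec:opt} identifies the smallest valid region, and Section~\ref{sec:forms} evaluates it. Section~\ref{sec:disc} discusses the limits of the results. The proofs are in the Appendix.

\section{Distributed Empirical Likelihood Inference With Arbitrary Byzantine Failures}\label{sec:method}

Machine $i\in\{1,\ldots,K\}$ stores $X_{i,1},\ldots,X_{i,n}\in\R^d$, where $d$ is fixed. An \emph{attack} consists of a set of Byzantine machines, fixed before the data are drawn, and a rule for their messages. These messages may depend on all data and all random numbers in the system. The other machines are honest. They follow the protocol, and their observations are independent with common distribution $P$ and mean $\mu_0$.

The analyst specifies an integer $1\le B<K$, a level $\alpha\in(0,1)$, and constants $\beta\ge2$ and $V>0$. A region is \emph{valid at $P$} if it contains the mean of $P$ with probability at least $1-\alpha$ under every attack by at most $B$ machines. It is \emph{valid} if it is valid at every $P$ satisfying
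\begin{equation}\label{eq:moment}
\E\|X-\mu_0\|^\beta\le V^\beta .
\end{equation}
Some condition of this kind is necessary even without failures \citep{bahadur1956}. The constant $V$ may be crude, since it will not affect the limiting region. We write
\[
\eps=B/K,\qquad h=1-\eps,\qquad c=\log(1/h),\qquad \gamma=h^{-1/n}.
\]

We first explain the idea informally. \citet{wds2024} work with the local functions $g_i(\lambda;\mu)=-n^{-1}\sum_j\log\{1+\lambda^\top(X_{i,j}-\mu)\}$. Consider instead
\begin{equation}\label{eq:product}
\prod_{j=1}^n\{1+\lambda^\top(X_{i,j}-\mu)\}_+ ,
\end{equation}
which equals $\exp\{-ng_i(\lambda;\mu)\}$ whenever $g_i$ is defined. At $\mu=\mu_0$ its expectation is at least one for every distribution. The honest machines should therefore contribute about $K-B$ or more to the sum of \eqref{eq:product} over $i$. Byzantine machines cannot reduce this contribution, because the terms are nonnegative.

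At $\mu=\mu_0+\nu$, with no failures, the sum is about $K\exp(-n\lambda^\top\nu)$. It falls below $K-B$ once $n\lambda^\top\nu>c$, so $\lambda$ should be large. But the sum concentrates only while $n\lambda^\top\Sigma\lambda/2$ is below about $\log K$, where $\Sigma$ is the covariance matrix. For constant $\eps$ this suggests the Mahalanobis radius $c/\sqrt{2n\log K}$.

Two difficulties remain. The admissible size of $\lambda$ depends on the unknown distribution, and one Byzantine machine can prevent rejection by reporting a huge value. We resolve both by slowing the product down as it approaches a ceiling. For an integer $k\ge2$, $z\in[0,1]$ and $y\in\R$, let
\[
\omega_k(z)=\min\{z,(1-z)/k^3\},\qquad
\Psi_k(z,y)=\{z+\omega_k(z)\min(y,k^3)\}_+ .
\]
For $\lambda\in\R^d$ and a hypothesized value $t$ of $\lambda^\top\mu_0$, define
\begin{equation}\label{eq:M}
M_{i,0}=e^{-k},\qquad M_{i,j}=\Psi_k\bigl(M_{i,j-1},\lambda^\top X_{i,j}-t\bigr),\quad j=1,\ldots,n,
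\end{equation}
and denote the final value by $M_i(k,\lambda,t)$. If the recursion stays below $1/(k^3+1)$ and no increment is truncated, then $M_i(k,\lambda,\lambda^\top\mu)$ is $e^{-k}$ times \eqref{eq:product}.

The multipliers range over the grids
\[
\Lambda_k=\bigl\{z/(kV\sqrt n):\ z\in\mathbb Z^d,\ 0<\|z\|\le k^2\bigr\},\qquad 2\le k\le\log K .
\]
Put $\alpha_k=\alpha/(k^2|\Lambda_k|)$ and $p_k=e^{-k}(1-n^{1-\beta/2}/k)$. Let $m_k$ be the largest integer $m\ge0$ such that $\Pr\{\operatorname{Bin}(K-B,p_k)<m\}\le\alpha_k$.

\begin{algorithm}[htbp]
\caption{One-round confidence region under arbitrary Byzantine failures}\label{alg}
\begin{algorithmic}[1]
\Require $B$, $\alpha$, $\beta$ and $V$.
\State Machine $i$ draws an independent $U_i$, uniform on $(0,1)$. For every $2\le k\le\log K$ and $\lambda\in\Lambda_k$ it sends
\[
T_i(k,\lambda)=\sup\{t\in\R:\ M_i(k,\lambda,t)\ge U_i\},\qquad \sup\varnothing=-\infty .
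\]
\State The central machine finds the $m_k$-th largest of the $K$ reports, denoted by $\widehat t(k,\lambda)$. A missing report counts as $-\infty$, and $\widehat t(k,\lambda)=+\infty$ if $m_k=0$.
\Ensure $\widehat C=\{\mu:\ \lambda^\top\mu\le\widehat t(k,\lambda)\text{ for all }2\le k\le\log K\text{ and }\lambda\in\Lambda_k\}$.
\end{algorithmic}
\end{algorithm}

Each machine sends $O((\log K)^{2d+1})$ numbers, whatever $n$ is. The output is a convex polyhedron, and no initial estimator or variance estimate is used. The next lemma shows that each report is found by a monotone one-dimensional search, and that it reaches the true value with a guaranteed probability.

\begin{lemma}\label{lem:report}
(a) The function $t\mapsto M_i(k,\lambda,t)$ is continuous and nonincreasing, with values in $[0,1]$. Hence $\Pr\{T_i(k,\lambda)\ge t\}=\E M_i(k,\lambda,t)$ for an honest machine.

(b) If the observations of an honest machine are independent, have mean $\mu_0$ and satisfy \eqref{eq:moment}, then $\Pr\{T_i(k,\lambda)\ge\lambda^\top\mu_0\}\ge p_k$ for all $\lambda\in\Lambda_k$.
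\end{lemma}

\begin{theorem}\label{thm:valid}
The region $\widehat C$ is valid for all $K$, $n$, $B$ and $\alpha$. Its coverage remains at least $1-\alpha$ if the honest observations are independent with different distributions, provided that all have mean $\mu_0$ and satisfy \eqref{eq:moment}.
\end{theorem}

The proof uses only the honest reports. Algorithm~\ref{alg} can therefore be preceded by any screening rule, such as the machine selection of \citet{wds2024}, with deleted reports treated as missing. Coverage falls by at most the probability that an honest machine is deleted.

\section{The Smallest Valid Confidence Region}\label{sec:opt}

Suppose now that at most $b$ machines actually fail. Algorithm~\ref{alg} does not know $b$. The size of a valid region depends on $b$ and $\alpha$ through
\begin{equation}\label{eq:L}
L=-\log\Bigl\{\frac bB+\frac{K\log(e/\alpha)}{B^2}\Bigr\}.
\end{equation}
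Limits are taken as $K\to\infty$. The quantities $n$, $B$, $b$ and $\alpha$ may depend on $K$, while $d$, $\beta$ and $V$ are fixed. We use the following conditions.
\begin{enumerate}
\item[(C1)] $P$ is fixed, $\E\|X\|^\beta<\infty$, and $\Sigma=\operatorname{Cov}(X)$ is nonsingular.
\item[(C2)] $\eps\le\eps_0$ for a constant $\eps_0<1$, and $L\to\infty$.
\item[(C3)] $n^{1-\beta/2}=O(\eps)$.
\end{enumerate}
For fixed $\alpha$, the requirement $L\to\infty$ says that $B/\sqrt K\to\infty$ and $b=o(B)$. Condition (C3) holds for every $n$ if $\eps$ is bounded away from zero. Given (C2), it also holds if $K=O(n^{\beta-2})$. This includes the range $K=O(N^{1-2/\beta})$, that is $K=O(n^{\beta/2-1})$, of \citet{wds2024}.

Like an EL region, the limiting region consists of the means of reweighted distributions. Let $Y=X-\mu_0$ and $r=L/n$. For a bounded function $w$ of $Y$, put
\[
\rho(w)=\sup_{f\in\cF}\E(wf),\qquad \cF=\{f=f(Y)\ge0:\ \E f=1,\ \E f\log f\le r\}.
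\]
This is the entropic value-at-risk of $w$ \citep{ahmadi2012}. Call $w$ a \emph{weight} if it is bounded and nonnegative with $\E w=1$. Define
\begin{equation}\label{eq:J}
\cJ=\text{the closure of }\{\E(wY):\ w\text{ is a weight and }\rho(w)\le\gamma\}.
\end{equation}
The set $\cJ$ is convex and contains the origin. The next lemma describes it by affine functions, which will become the factors in \eqref{eq:product}.

\begin{lemma}\label{lem:dual}
Assume (C1) and $L>0$. Let $\mathcal A$ be the set of affine functions $\ell$ on $\R^d$ such that $\ell(Y)\le f(Y)$ almost surely for some $f\in\cF$. Then
\[
\cJ=\{\nu:\ \ell(\nu)\le\gamma\text{ for all }\ell\in\mathcal A\}.
\]
Moreover, for $\nu\in\cJ$ and $0<\theta<1$ there is a weight $w$ with $\E(wY)=\theta\nu$ and $\rho(w)<\gamma$.
\end{lemma}

\begin{theorem}\label{thm:upper}
Assume (C1)--(C3). For every $\eta\in(0,1)$,
\[
\Pr\bigl\{\widehat C\subseteq\mu_0+(1+\eta)\cJ\bigr\}\to1,
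\]
uniformly over all attacks by at most $b$ machines.
\end{theorem}

The converse applies to any region $\widetilde C$ computed by any protocol. The protocol may be interactive and randomized, may transmit all the data, and may be designed for the particular $P$ and $b$.

\begin{theorem}\label{thm:lower}
Assume (C1) and (C2), and let $\eta\in(0,1)$.

(a) Suppose that $V\ge4(1-\eps_0)^{-1/2}(\E\|Y\|^\beta)^{1/\beta}$ and that $\widetilde C$ is valid. Then for every $\nu\in(1-\eta)\cJ$ there is an attack by at most $b$ machines under which, with honest distribution $P$,
\begin{equation}\label{eq:cover}
\Pr(\mu_0+\nu\in\widetilde C)\ge1-\alpha-o(1).
\end{equation}
The remainder is uniform in $\nu$ and $\widetilde C$.

(b) Suppose that $P$ is normal and that $\widetilde C$ is valid at every normal distribution with covariance $\Sigma$. Then the same conclusion holds with $\cJ$ replaced by
\[
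\cE=\{\nu:\ \nu^\top\Sigma^{-1}\nu\le c^2/(2nL)\}.
\]
\end{theorem}

Thus $\mu_0+\cJ$ is an exact boundary. Algorithm~\ref{alg} excludes all points outside a slight enlargement of it, simultaneously and with probability tending to one. Against a point inside a slight contraction of it, no valid procedure has worst-case power above $\alpha+o(1)$. When $b=0$, \eqref{eq:cover} is a statement about a system in which every machine works correctly. The mere possibility of failures then accounts for the whole size of the region.

\section{Explicit Forms of the Smallest Region}\label{sec:forms}

The set $\cJ$ interpolates between the ellipsoid $\cE$ and the zonoid trimmed region \citep{koshevoy1997}
\[
\cZ=\{\E(wY):\ 0\le w\le\gamma,\ \E w=1\}.
\]
For sequences of sets, write $\cJ\sim\mathcal D$ if, for every $\eta\in(0,1)$, eventually $(1-\eta)\mathcal D\subseteq\cJ\subseteq(1+\eta)\mathcal D$.

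\begin{proposition}\label{prop}
Assume (C1) and (C2).

(a) For a constant $C$ and all large $K$, $\ \cZ\cup C^{-1}\cE\subseteq\cJ\subseteq C(\cZ+\cE)$.

(b) If $L^{\beta/2}n^{1-\beta/2}=o(\eps)$, then $\cJ\sim\cE$.

(c) If $n$ and $\eps$ are fixed, then $\cJ\sim\cZ$.

(d) Suppose that $Y$ is bounded, and let $S$ be the convex hull of its support. There is a constant $r_0$, depending only on $P$, such that $\cJ\sim-(c/n)S$ whenever $L\ge r_0n$ and $n\to\infty$.
\end{proposition}

Consider first the setting of \citet{wds2024}, with $\beta\ge4$, $K=O(N^{1-2/\beta})$, the majority rule $B=\lceil K/2\rceil-1$, and fixed $\alpha$. If $b=o(K)$, part (b) applies, and the smallest valid region is asymptotically
\begin{equation}\label{eq:majority}
\Bigl\{\mu:\ n(\mu-\mu_0)^\top\Sigma^{-1}(\mu-\mu_0)\le\frac{(\log2)^2}{2\log\{K/(b+1)\}}\Bigr\}.
\end{equation}
It has the usual shape of an EL region, but neither the chi-squared quantile nor the level appears in its radius. By Theorem~\ref{thm:lower}(b), knowing that the data are normal with a given covariance would not make it smaller.

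The results also show that some restriction on the failures is indispensable for regions of the usual size. Let $B/\sqrt K\to\infty$ and $\eps\le\eps_0$, and take $b=0$ and $P$ as in Theorem~\ref{thm:lower}(a). For fixed $\alpha$, part (a) shows that $\cJ$ contains a ball with radius of order
\[
N^{-1/2}\bigl\{(B^2/K)/\log(B^2/K)\bigr\}^{1/2}.
\]
Theorem~\ref{thm:lower} holds for every fixed $\alpha<1$. Hence any region that lies within $O_p(N^{-1/2})$ of $\mu_0$ when no machine fails has worst-case coverage tending to zero.

The leading constant in the normal location problem of \citet{luo2024}, stated with a fixed set of outliers, is a special case. An observation from $\mathcal N(\mu,I)$ can be converted into $n$ independent observations from $\mathcal N(\mu/\sqrt n,I)$ by rescaling it and adding centered normal residuals. Take $n=K^2$ and $\beta=4$. Theorems~\ref{thm:valid} and \ref{thm:upper}, Proposition~\ref{prop}(b) and Theorem~\ref{thm:lower}(b) then give the optimal radius $(1+o(1))c/\sqrt{2L}$ under (C2).

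With very many machines the covariance no longer determines the shape. Part (c) recovers the bounds of \citet{horowitz1995} for $n=1$ and extends them to every $n$, with honest fraction $h^{1/n}$ in place of $h$. In part (d) the region has diameter of order $\eps/n$, and it is a reflected copy of the convex hull of the support.

\section{Discussions}\label{sec:disc}

The local EL products give valid inference under arbitrary messages, with no separation condition and no restriction on the number of machines. Under (C1)--(C3) and the moment margin of Theorem~\ref{thm:lower}(a), they also extract, to first order, all the information about the mean that such messages leave available.

The results have several limits. The exact region is not determined here when $b$ is of the same order as $B$, or when $B=O(\sqrt K)$, although Theorem~\ref{thm:valid} covers both cases. The Byzantine set must not depend on the data, since an adversary who could silence the machines with extreme reports would defeat the method. The dimension is fixed. Finally, the grids and ceilings were chosen to keep the proofs short. The limits are approached as $L\to\infty$, and $L\le\log K$, so the region may be much larger than its limit at practical values of $K$. We have not studied it numerically.

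\appendix
\section{Proof of the main results}

All statements are invariant under translation, so we take $\mu_0=0$. The letter $C$ denotes positive constants that depend only on $P$, $d$, $\beta$, $V$, $\eps_0$, $\eta$ and the constant in (C3). All remainders are uniform in the points $\nu$ considered.

\subsection{Preliminary Results}

By convexity,
\begin{equation}\label{eq:gamma}
\eps\le n(1-1/\gamma)\le c\le n(\gamma-1)\le\eps/h,\qquad 1-1/\gamma\le\eps .
\end{equation}
Hence $s_0:=r/(\gamma-1)\ge hL/\eps$, and $s_0\to\infty$ under (C2). The functional $\rho$ is monotone and sublinear, and $\rho(w+a)=\rho(w)+a$ for constants $a$. Pinsker's inequality gives $\E|f-1|\le\sqrt{2r}$ for $f\in\cF$. We write $\varphi(x)=x\log x-x+1\ge0$, so that $\E\varphi(f)\le r$ for $f\in\cF$.

Take $A$ so large that $\Sigma_A=\E(YY^\top1\{\|Y\|\le A\})$ is nonsingular, and let
\[
\psi=\Sigma_A^{-1}\bigl[Y1\{\|Y\|\le A\}-\E(Y1\{\|Y\|\le A\})\bigr].
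\]
Then $\psi$ is bounded, $\E\psi=0$, $\operatorname{Cov}(\psi)\preceq\Sigma_A^{-1}$, and for every $\nu\in\R^d$,
\begin{equation}\label{eq:psi}
\E\{(\nu^\top\psi)Y\}=\nu,\qquad \rho(\nu^\top\psi)\le C\|\nu\|\sqrt r .
\end{equation}

\begin{lemma}\label{lem:G}
Assume (C1) and $L>0$. For a unit vector $v$, let $\sigma_v^2=v^\top\Sigma v$ and $G_v(u)=\gamma\E(u+v^\top Y)_+-u$. Then $v^\top\nu\le G_v(u)$ for all $\nu\in\cJ$ and $u\ge\sigma_v/\sqrt r$. Under (C2) and (C3), eventually $\sup_{\nu\in\cJ}\|\nu\|\le C\eps/\sqrt n$.
\end{lemma}

\begin{proof}
Let $m=\E(u+v^\top Y)_+\ge u$ and $f=(u+v^\top Y)_+/m$. Then $\E f\log f\le\operatorname{Var}(f)\le\sigma_v^2/u^2\le r$, so $f\in\cF$. A weight with $\rho(w)\le\gamma$ therefore satisfies $u+v^\top\E(wY)\le m\E(wf)\le\gamma m$. This proves the first claim. For the second, take $u=\sigma_v\sqrt n$ and use $G_v(u)\le(\gamma-1)u+\gamma u^{1-\beta}\E\|Y\|^\beta$.
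\end{proof}

\begin{lemma}\label{lem:exp}
If $w$ is a weight and $\rho(w)<\gamma'\le\gamma$, then $\E e^{s(w-\gamma')}\le e^{-r}$ for some $s\ge s_0$.
\end{lemma}

\begin{proof}
The density $f_s=e^{sw}/\E e^{sw}$ satisfies $\E f_s\log f_s=s\E(wf_s)-\log\E e^{sw}$. This is continuous in $s$ and vanishes at $s=0$. If it equals $r$ for some $s>0$, then $r+\log\E e^{sw}\le s\rho(w)\le s\gamma'$. Otherwise $f_s\in\cF$ for all $s>0$, so $\operatorname{ess\,sup}w\le\rho(w)<\gamma'$, and the same inequality holds for large $s$. In either case $\log\E e^{sw}\ge s$ gives $s(\gamma'-1)\ge r$, so $s\ge s_0$.
\end{proof}

\begin{lemma}\label{lem:mix}
Assume (C2). Let $Q\ll P$ have mean $\nu$, and let $\Pi=dQ^n/dP^n$. Suppose that $h(1+\kappa\eps)\le h'<1$ for a constant $\kappa>0$, and that $\E_P(h'\Pi)^q\le e^{-L}$ with $\eps q\to\infty$. If $\widetilde C$ is valid at $Q$, then under $P$ some attack by at most $b$ machines gives $\Pr(\nu\in\widetilde C)\ge1-\alpha-o(1)$.
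\end{lemma}

\begin{proof}
Let $\xi=(h'\Pi-1)_+$ and $\delta=\E_P\xi$. For $z\ge0$ and $q\ge2$ we have $(1+z)^q\ge\max\{qz,(qz/2)^2\}$. Therefore
\begin{equation}\label{eq:xi}
\delta\le e^{-L}/q=o(\eps e^{-L}),\qquad \E_P\xi^2\le4e^{-L}/q^2=o(\eps^2e^{-L}).
\end{equation}
Let $R$ be the law of $n$ observations with density $(1+\xi)/(1+\delta)$ relative to $P^n$. Since $1+\xi=\max(1,h'\Pi)$,
\[
R\ge h''Q^n\ \text{ with }\ h''=h'/(1+\delta),\qquad R\ge P^n/(1+\delta).
\]
Let $\pi$ be the probability that $\nu\notin\widetilde C$ when all machines follow the protocol on independent samples from $R$.

Suppose first that the honest distribution is $Q$. Make each machine Byzantine independently with probability $1-h''$. A Byzantine machine draws an artificial sample from $(R-h''Q^n)/(1-h'')$ and follows the protocol. The samples used are then independent with law $R$. We have $1-h''\le\eps\{1-\kappa h+o(1)\}$, so by Chernoff's inequality more than $B$ machines are Byzantine with probability at most $e^{-B/C}$. This is $o(\alpha)$, because $B\ge B^2/K\ge e^L\log(e/\alpha)$. Conditioning on the Byzantine set and using validity gives $\pi\le(1+o(1))\alpha$.

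Now let the honest distribution be $P$. By \eqref{eq:L}, one of the following cases holds.

\emph{Case 1: $e^{-L}\le2b/B$.} Since $R\ge P^n/(1+\delta)$, independent samples with law $R$ also arise when each machine is Byzantine with probability $\delta/(1+\delta)$ and draws a suitable artificial sample. By \eqref{eq:xi}, $K\delta=o(b)$. So at most $b$ machines are Byzantine with probability $1-o(1)$. For at least one fixed set of at most $b$ machines, the conditional probability of $\nu\notin\widetilde C$ is then at most $(1+o(1))\pi$.

\emph{Case 2: $e^{-L}\le2K\log(e/\alpha)/B^2$.} The density of $R$ is at least $1/(1+\delta)$, so $\chi^2(P^n\|R)\le\E_P\xi^2$. By \eqref{eq:xi}, $K\E_P\xi^2\le\tau\log(e/\alpha)$ with $\tau\to0$. With no Byzantine machine, the Cauchy--Schwarz inequality gives
\[
\Pr(\nu\notin\widetilde C)\le\pi+\bigl[\pi\{(e/\alpha)^\tau-1\}\bigr]^{1/2}\le\alpha+o(1),
\]
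because $\sup_{0<\alpha<1}\alpha\{(e/\alpha)^\tau-1\}\to0$ as $\tau\to0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:report} and Theorem \ref{thm:valid}}

Write $y'=\min(y,k^3)$. We have $0\le\Psi_k(z,y)\le z+(1-z)=1$. The function $\Psi_k$ is continuous and is nondecreasing in $y$. It is also nondecreasing in $z$, since it equals $z(1+y')_+$ for $z\le1/(k^3+1)$ and $\{z(1-y'/k^3)+y'/k^3\}_+$ otherwise. By induction $M_i(k,\lambda,\cdot)$ is continuous and nonincreasing. Thus $T_i(k,\lambda)\ge t$ if and only if $M_i(k,\lambda,t)\ge U_i$, which proves (a).

For (b), take $t=\lambda^\top\mu_0=0$ and $y=\lambda^\top X_{i,j}$. Since $\|\lambda\|\le k/(V\sqrt n)$ and $\beta\ge2$,
\[
\E y'=-\E(y-k^3)_+\ge-k^{-3(\beta-1)}\E|y|^\beta\ge-n^{-\beta/2}/k .
\]
As $0\le\omega_k(z)\le z$, it follows that $\E M_{i,j}\ge(1-n^{-\beta/2}/k)\E M_{i,j-1}$. Iterating gives $\E M_{i,n}\ge p_k$.

For each $(k,\lambda)$ the honest reports are independent. By (b), the number of them that are at least $\lambda^\top\mu_0$ stochastically dominates $\operatorname{Bin}(K-B,p_k)$. With probability at least $1-\alpha_k$ this number is at least $m_k$. In that event $\widehat t(k,\lambda)\ge\lambda^\top\mu_0$, whatever the other reports are. Theorem~\ref{thm:valid} follows from $\sum_{k\ge2}|\Lambda_k|\alpha_k<\alpha$. \qed

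\subsection{Proof of Lemma \ref{lem:dual}}

Let $\cJ'$ be the closed set defined by the inequalities $\ell(\nu)\le\gamma$, $\ell\in\mathcal A$. For a weight $w$ and $\ell\in\mathcal A$, we have $\ell(\E(wY))=\E\{w\ell(Y)\}\le\rho(w)$. Hence $\cJ\subseteq\cJ'$.

For the converse, define
\[
\Phi(\nu)=\inf\{\rho(w):\ w\text{ is a weight and }\E(wY)=\nu\}\in[1,\infty].
\]
This function is convex and $\Phi(0)=1$. It is finite near the origin, as the weights $1+\nu^\top\psi$ show.

Let $\ell$ be an affine minorant of $\Phi$. By homogeneity, $\E\{w\ell(Y)\}\le\rho(w)$ for all bounded $w\ge0$. The set $\cF$ is convex, closed in $L^1$ and uniformly integrable, so it is weakly compact. Therefore $\cF-L^1_+$ is convex and weakly closed. If $\ell(Y)$ lay outside it, the Hahn--Banach theorem would give a bounded $w$ with $\E\{w\ell(Y)\}>\sup_{g\in\cF-L^1_+}\E(wg)$. Finiteness of this supremum forces $w\ge0$, and the supremum is then $\rho(w)$. This is a contradiction, so $\ell\in\mathcal A$.

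The closure $\overline\Phi$ is the supremum of the affine minorants of $\Phi$, and it agrees with $\Phi$ on the interior of the domain of $\Phi$ \citep[Theorems 12.1 and 7.4]{rockafellar1970}. So $\nu\in\cJ'$ implies $\overline\Phi(\nu)\le\gamma$. In particular $\nu$ is in the closure of the domain, and $\theta\nu$ is in its interior for $0<\theta<1$. Hence
\[
\Phi(\theta\nu)=\overline\Phi(\theta\nu)\le\theta\gamma+1-\theta<\gamma .
\]
This gives the required weight. Letting $\theta\uparrow1$ shows that $\nu\in\cJ$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Define $\zeta\in(0,1/4)$ by $1+4\zeta=(1+\eta)/(1+\eta\eps_0)$, and put
\[
\zeta'=(1-\eps_0)\zeta/4,\qquad k=\lfloor(1-\zeta/2)L\rfloor,\qquad p=e^{-k}.
\]
Since $L\le\log K$, the level $k$ is eventually used by the algorithm. Steps 1--4 prove the following claim for all large $K$: for every $\nu\notin(1+\eta)\cJ$ there are $\lambda\in\Lambda_k$ and $t$ such that
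\begin{equation}\label{eq:claim}
0<t<\lambda^\top\nu,\qquad \E M_i(k,\lambda,t)\le p(h-\zeta'\eps)
\end{equation}
for an honest machine $i$. A pair $(\lambda,t)$ that works for $\nu$ also works for $s\nu$ with $s\ge1$. By Lemma~\ref{lem:G} we may therefore assume that $\|\nu\|\le C\eps/\sqrt n$.

\emph{Step 1: a separating factor.}
By Lemma~\ref{lem:dual} there are $\ell(y)=a+v^\top y$ and $f\in\cF$ with $\ell(Y)\le f$ and $\ell(\nu/(1+\eta))>\gamma$. Here $a=\E\ell(Y)\le1$, and $\ell(\nu)>\Gamma:=\gamma+\eta(\gamma-a)$. Write
\[
\ell_1(y)=\ell(y)/\Gamma=1+\lambda_1^\top y-t_1 .
\]
Then $\ell_1(Y)_+\le f/\Gamma\le f$ and $0<t_1<\lambda_1^\top\nu$. Also $t_1=(1+\eta)(\gamma-a)/\Gamma\le(1+\eta)/\eta$. Put $x=1-1/\gamma$, so that $\eps/n\le x\le\eps_0$ by \eqref{eq:gamma}. Since $\Gamma\ge\gamma+\eta(\gamma-1)$,
\begin{equation}\label{eq:first}
1-\E\ell_1(Y)_+\ge1-\frac1\Gamma\ge\frac{(1+\eta)x}{1+\eta x}\ge(1+4\zeta)x .
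\end{equation}
Nonsingularity of $\Sigma$ and Pinsker's inequality give
\[
\|\lambda_1\|/C\le\E(\lambda_1^\top Y)_+\le\E(f-1)_++t_1\le\sqrt r+t_1 .
\]
If $n$ exceeds a suitable constant, the term $t_1\le C\|\lambda_1\|/\sqrt n$ can be absorbed into the left side. Otherwise $r\ge1$ eventually, and we use $t_1\le(1+\eta)/\eta$. In both cases
\begin{equation}\label{eq:slope}
\|\lambda_1\|\le C\sqrt r .
\end{equation}

\emph{Step 2: a higher moment.}
Let $\widetilde f=\min[f,\max\{\ell_1(Y),1\}]$. Then $\ell_1(Y)_+\le\widetilde f\le f$, and $\widetilde f$ lies between $1$ and $f$. So $\E\widetilde f\le1$ and $\E\varphi(\widetilde f)\le r$. We have $(1-z)^2\le2\varphi(z)$ on $[0,1]$, and $(\widetilde f-1)_+\le|\lambda_1^\top Y|$. With \eqref{eq:slope} this gives $\E(\widetilde f-1)^2\le Cr$. For $z\ge0$ and $0<\theta\le1/2$, Taylor's formula in $\theta$ yields
\begin{align*}
z^{1+\theta}&\le z+\theta z\log z+\tfrac12\theta^2z(\log z)^2\max(1,\sqrt z)\\
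&\le1+(1+\theta)(z-1)+\theta\varphi(z)+C\theta^2(z-1)^2 .
\end{align*}
Apply this to $\widetilde f$. For a sufficiently small constant $\theta$, fixed from now on,
\begin{equation}\label{eq:second}
\E\ell_1(Y)_+^{1+\theta}\le1+\theta(1+\zeta/4)r .
\end{equation}

\emph{Step 3: rounding to the grid.}
Let $\lambda$ be a point of $(kV\sqrt n)^{-1}\mathbb Z^d$ nearest to $(1-\zeta)\lambda_1$. Put $u=\{\lambda-(1-\zeta)\lambda_1\}/\zeta$ and $\ell_0(y)=1+u^\top(y-\nu)$. Then $\|u\|=o(n^{-1/2})$ and $u^\top\nu=o(\eps/n)$. Using (C3),
\[
\E\ell_0(Y)_+\le1+|u^\top\nu|+C\E|u^\top Y|^\beta=1+o(\eps/n).
\]
Also $\E\ell_0(Y)_+^{1+\theta}\le\max\{1,\E\ell_0(Y)^2\}=1+o(1/n)$. Define $t$ by
\[
\ell_2(y):=(1-\zeta)\ell_1(y)+\zeta\ell_0(y)=1+\lambda^\top y-t .
\]
Note that $(1-\zeta)(1+4\zeta)\ge1+2\zeta$ and $(1-\zeta)(1+\zeta/4)\le1-3\zeta/4$. By convexity, \eqref{eq:first} and \eqref{eq:second}, eventually
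\begin{equation}\label{eq:l2}
\kappa:=1-\E\ell_2(Y)_+\ge(1+\zeta)x,\qquad
\E\ell_2(Y)_+^{1+\theta}\le1+\frac{\theta(1-3\zeta/4)L+1}{n}.
\end{equation}
Since $\ell_2(\nu)>1$ and $\E\ell_2(Y)<1$, we have $0<t<\lambda^\top\nu$. In particular $\lambda\ne0$. By \eqref{eq:slope}, $\|\lambda\|\le C\sqrt{L/n}\le k/(V\sqrt n)$ eventually, so $\lambda\in\Lambda_k$.

\emph{Step 4: the effect of the ceiling.}
Consider \eqref{eq:M} at this $(k,\lambda,t)$, dropping the index $i$. Let $W_j=\prod_{l\le j}\ell_2(X_l)_+$, and let $\pi$ be the probability that some $M_j$ exceeds $1/(k^3+1)$. Up to and including the first such time, $M_j\le pW_j$. Let $\varrho\ge1$ be the second bound in \eqref{eq:l2}. Then $W_j^{1+\theta}\varrho^{-j}$ is a nonnegative supermartingale, and its maximal inequality gives
\[
\pi\le\{(k^3+1)p\}^{1+\theta}\varrho^n\le Cp\,k^6e^{-\theta\zeta L/4}=o(p).
\]
Next, $\Psi_k(z,y)\le z-\omega_k(z)+\omega_k(z)(1+y)_+$ and $\omega_k(z)\ge z-1\{z>1/(k^3+1)\}$. Hence
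\[
\E M_j\le\E M_{j-1}-\kappa\E\omega_k(M_{j-1})\le(1-\kappa)\E M_{j-1}+\kappa\pi .
\]
Iterating, $\E M_n\le p-\{1-(1-\kappa)^n\}(p-\pi)$. By \eqref{eq:l2},
\[
(1-\kappa)^n\le(1-x)^n(1-\zeta x)^n\le he^{-\zeta\eps}\le h-2\zeta'\eps .
\]
Thus $\E M_n\le p\{1-(1-o(1))(1+2\zeta')\eps\}\le p(h-\zeta'\eps)$ eventually. This proves \eqref{eq:claim}.

\emph{Step 5: the order statistics.}
Since $p\ge e^{-L}e^{\zeta L/2}$, definition \eqref{eq:L} gives
\begin{equation}\label{eq:counts}
\eps Kp\ge be^{\zeta L/2},\qquad \eps^2Kp\ge\log(e/\alpha)\,e^{\zeta L/2}.
\end{equation}
By (C3), $(K-B)p_k=Kp\{h-o(\eps)\}$. Also $\log(1/\alpha_k)\le C\log k\cdot\log(e/\alpha)$. Chernoff's inequality and \eqref{eq:counts} therefore give
\[
m_k\ge(K-B)p_k-\sqrt{2Kp\log(1/\alpha_k)}=Kp\{h-o(\eps)\}.
\]
For $\lambda\in\Lambda_k$, let $t_\lambda\in[-\infty,\infty)$ be the smallest $t$ such that an honest report satisfies $\Pr\{T_i(k,\lambda)>t\}\le p(h-\zeta'\eps)$. By Bernstein's inequality, with probability at least $1-|\Lambda_k|e^{-\eps^2Kp/C}\to1$, at most $Kp(h-\zeta'\eps/2)$ honest reports exceed $t_\lambda$, simultaneously for all $\lambda\in\Lambda_k$. The Byzantine machines add at most $b=o(\eps Kp)$ reports. So fewer than $m_k$ reports exceed $t_\lambda$, and $\widehat t(k,\lambda)\le t_\lambda$ for all $\lambda\in\Lambda_k$.

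On this event, let $\nu\notin(1+\eta)\cJ$ and take $(\lambda,t)$ from \eqref{eq:claim}. Lemma~\ref{lem:report}(a) gives $t_\lambda\le t$. Hence $\widehat t(k,\lambda)<\lambda^\top\nu$, and $\nu\notin\widehat C$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

(a) Write $\nu=\theta^2\nu_0$ with $\theta=\sqrt{1-\eta}$ and $\nu_0\in\cJ$. Lemma~\ref{lem:dual} gives a weight $w_0$ with $\E(w_0Y)=\theta\nu_0$ and $\rho(w_0)<\gamma$. We first truncate it, so that the reweighted distribution satisfies \eqref{eq:moment}.

Let $y=s_0(w_0-\gamma)$. Lemma~\ref{lem:exp} and Jensen's inequality give $\E e^y\le1$. Since $\E y=-r$, we have $\E(e^y-1-y)\le r$. Put $\Delta=(w_0-\gamma-1)_+$ and $z=\E(\Delta Y)$. On $\{\Delta>0\}$ we have $y>s_0$ and $\Delta\le y/s_0$. For large $s_0$ it follows that $\Delta+\Delta^2\le e^{-s_0/2}(e^y-1-y)$. Recalling that $r=s_0(\gamma-1)$, we obtain
\[
\E\Delta=o(\gamma-1),\qquad \|z\|\le Ce^{-s_0/4}\sqrt r=o(1),\qquad \|z\|\sqrt r=o(\gamma-1).
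\]
Define
\[
w=\theta(w_0-\Delta+\E\Delta+z^\top\psi)+1-\theta .
\]
Eventually $0\le w\le3/h$. By \eqref{eq:psi}, $\E w=1$ and $\E(wY)=\nu$. Since $1-\theta\ge\eta/2$, eventually
\[
\rho(w)\le\theta\gamma+1-\theta+o(\gamma-1)<\gamma':=\gamma-\eta(\gamma-1)/3 .
\]
Let $dQ=w\,dP$. Its mean is $\nu$, and
\[
(\E_Q\|Y-\nu\|^\beta)^{1/\beta}\le2(3/h)^{1/\beta}(\E_P\|Y\|^\beta)^{1/\beta}\le V .
\]
So $\widetilde C$ is valid at $Q$.

Take $s\ge s_0$ from Lemma~\ref{lem:exp} for $w$ and $\gamma'$, and put $h'=(\gamma')^{-n}<1$ and $q=s\gamma'$. The inequality $w/\gamma'\le e^{(w-\gamma')/\gamma'}$ gives
\[
\E_P(h'\Pi)^q=\{\E(w/\gamma')^q\}^n\le\{\E e^{s(w-\gamma')}\}^n\le e^{-L}.
\]
Moreover $\eps q\ge hL\to\infty$, and by \eqref{eq:gamma},
\[
h'=h\{1-\eta(1-1/\gamma)/3\}^{-n}\ge h(1+\eta\eps/3).
\]
Lemma~\ref{lem:mix} now proves (a).

(b) Let $Q=\mathcal N(\nu,\Sigma)$, $h'=e^{-(1-\eta)c}$ and $q=2L/\{(1-\eta)c\}$. Then $h(1+\eta\eps)\le h'<1$ and $\eps q\to\infty$. For $\nu\in(1-\eta)\cE$,
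\[
\log\E_P(h'\Pi)^q\le-q(1-\eta)c+\tfrac12q^2n\nu^\top\Sigma^{-1}\nu\le-2L+L=-L .
\]
Lemma~\ref{lem:mix} applies again. \qed

\subsection{Proof of Proposition \ref{prop}}

The set $\cZ$ is compact and convex, with support function $H(v)=\min_{u\in\R}G_v(u)$. Indeed, $\E\{w(u+v^\top Y)\}\le\gamma\E(u+v^\top Y)_+$ whenever $0\le w\le\gamma$. Equality is attained by a weight when $-u$ is a $(1-1/\gamma)$-quantile of $v^\top Y$.

(a) If $w\le\gamma$ then $\rho(w)\le\gamma$, so $\cZ\subseteq\cJ$. The weights $1+\nu^\top\psi$, with \eqref{eq:gamma} and \eqref{eq:psi}, give $C^{-1}\cE\subseteq\cJ$. For the outer inclusion, let $u^*$ minimize $G_v$. Since $G_v(u)\ge-u$, we have $u^*\ge-H(v)$. The slope of $G_v$ is at most $\gamma-1$. Lemma~\ref{lem:G} at $u=\max(u^*,\sigma_v/\sqrt r)$ gives, for $\nu\in\cJ$,
\[
v^\top\nu\le\gamma H(v)+(\gamma-1)\sigma_v/\sqrt r\le C\{H(v)+c\sigma_v/\sqrt{2nL}\}.
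\]
The right side is the support function of $C(\cZ+\cE)$.

(b) The hypothesis implies $\beta>2$, $n\to\infty$, $r\to0$ and $r^{\beta/2}=o(\eps/n)$. Let $v^\top\Sigma v=2(1-\eta)r$, $y=v^\top Y$ and $m=\E(1+y)_+$. Then $1\le m\le1+\E|y|^\beta=1+o(\eps/n)$. For $f=(1+y)_+/m$, eventually
\[
\E f\log f\le\E\varphi((1+y)_+)\le\tfrac12\E y^2+C\E|y|^{\min(\beta,3)}\le r .
\]
By Lemma~\ref{lem:dual}, every $\nu\in\cJ$ satisfies $v^\top\nu\le\gamma m-1=(1+o(1))c/n$. Maximizing over $v$ gives $\cJ\subseteq(1+o(1))(1-\eta)^{-1/2}\cE$.

Conversely, choose $A$ so that $\Sigma_A^{-1}\preceq(1+\eta)\Sigma^{-1}$, and let $\nu\in(1-\eta)\cE$. The variable $\xi=\nu^\top\psi$ has mean zero and variance at most $\tau^2:=(1-\eta)c^2/(2nL)$. For $s=\sqrt{2r}/\tau$ we have $s|\xi|\le C\sqrt r\to0$. The entropy inequality $\E(fs\xi)\le\E f\log f+\log\E e^{s\xi}$ gives, eventually,
\[
\rho(\xi)\le\frac{r+(1+o(1))s^2\tau^2/2}{s}=(1+o(1))\sqrt{1-\eta}\,\frac cn\le\gamma-1 .
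\]
So the weight $1+\xi$ shows that $\nu\in\cJ$. Since $\eta$ is arbitrary, (b) follows.

(c) Let $\nu\notin\cZ$. Then $u+v^\top\nu>\gamma\E(u+v^\top Y)_+$ for some $u$ and $v$. Choose $\delta>0$ so that $u+v^\top\nu>\gamma m$, where $m=\E(u+v^\top Y)_++\delta$. The density $\{(u+v^\top Y)_++\delta\}/m$ has finite entropy and dominates $(u+v^\top Y)/m$. By Lemma~\ref{lem:dual}, $\nu\notin\cJ$ for large $r$. Thus the compact sets $\cJ$ decrease to $\cZ$ as $r\to\infty$. The weights $1+\nu^\top\psi$ show that the origin is interior to $\cZ$, and (c) follows.

(d) The origin is interior to $S$, so $D=\{v:\ v^\top y\ge-1\text{ for all }y\in S\}$ is compact. Let $r_0=\max_{v\in D}v^\top\Sigma v$. If $r\ge r_0$, then $1+v^\top Y\in\cF$ for all $v\in D$. Hence $v^\top\nu\le\gamma-1$ for all $v\in D$ and $\nu\in\cJ$. Since $D$ is the polar of $-S$, this means $\cJ\subseteq-(\gamma-1)S$.

The means of all weights form a convex set with closure $S$, so this set contains the interior of $S$. Choose finitely many weights $w_l$ whose means have a convex hull containing $(1-\eta)S$. For large $n$, each $\gamma-(\gamma-1)w_l$ is a weight bounded by $\gamma$, with mean $-(\gamma-1)\E(w_lY)$. Therefore $-(1-\eta)(\gamma-1)S\subseteq\cJ$. Finally, $\gamma-1=(1+o(1))c/n$. \qed

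\end{document}
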